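# Order-optimal adaptive perturbation experiments for learning linear effects models of signaling networks

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** A linear effects model (LEM) explains a scalar phenotype by an acyclic signaling network, along which perturbations propagate, and by nonzero signed contributions of its $n$ genes. Tiuryn and Szczurek asked how many perturbations, and which ones, are needed to infer such a model. They showed that the roughly $n^3/6$ perturbations of at most three genes suffice.

**Results:** We determine the number up to a constant factor when experiments are chosen sequentially and may knock down any prescribed set of genes. For exact measurements and networks with at most $nd$ direct edges, $1\le d\le n$, randomized learning takes
$$\Theta\!\left(\frac{nd\,\log(2n/d)}{\log(2d)}\right)$$
experiments. This is $\Theta(n\log n)$ for bounded $d$. Contributions may cancel arbitrarily.

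If the phenotype is any function of the set of inactivated genes that changes whenever one more gene is inactivated, the answer is $\Theta(nd\log(2n/d))$, and it is attained in polynomial time. Under Gaussian noise of known variance $\sigma^2$, with single-gene effects of size at least a known $b$ and with bounded $d$, the answer is $\Theta((1+\sigma^2/b^2)\,n\log n)$ in both models. If experiments may target only three genes, $n^2$ exact measurements identify every LEM, and this order is optimal.

**Supplementary information:** All proofs are in the Supplementary Material after the references.

## 1 Introduction

Knocking down a gene in a signaling network also inactivates the genes downstream of it. The states of these genes are usually hidden, and the experimenter sees only a phenotype, such as a rate of infection. Effects models were developed to recover the network from such indirect data (Markowetz *et al.*, 2005).

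In a linear effects model (LEM), the phenotype is the sum of the contributions of the inactivated genes. Szczurek and Beerenwinkel (2016) proved that single and double perturbations identify a LEM with positive contributions. Tiuryn and Szczurek (2019) admitted both signs. They showed that pairs are then insufficient and that triples suffice.

Three problems remain. First, this design grows cubically, even when the network has only about $n$ direct edges. Second, the network is inferred by exhaustive or greedy search, and the greedy search has no guarantee of success. Third, the analysis assumes additive contributions, which real phenotypes need not have. Behind these lies the question posed by Tiuryn and Szczurek: what is the experimental cost of learning a network?

Related results do not answer it. A LEM is a signed coverage function. Equivalently, it is a polynomial with one monomial for each gene, formed by that gene and its ancestors. Chakrabarty and Huang (2012) reconstruct coverage functions with positive weights, and Wendler *et al.* (2021) treat coefficients that do not cancel. For LEMs both give $O(n^2)$ queries. Erginbas *et al.* (2026) learn $s$ monomials of degree at most $\Delta$ with $O(s\Delta\log n)$ queries, also under a non-cancellation assumption. Even a single signaling cascade has $s=\Delta=n$. Poset sorting (Daskalakis *et al.*, 2011) assumes a direct comparison of any two elements, which a signed phenotype does not provide. It also needs quadratically many comparisons for wide networks.

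Here we answer the question for sequential experiments of unrestricted size. With exact measurements, LEMs with at most $nd$ direct edges require $\Theta(nd\log(2n/d)/\log(2d))$ experiments (Theorem 1). If linearity is replaced by the condition that each additional inactivated gene changes the phenotype, the cost rises by a factor of order $\log(2d)$ (Theorem 2). For bounded $d$ we also obtain the optimal dependence on Gaussian noise (Theorem 3). Theorem 4 treats experiments of bounded size.

There are two main ingredients. The first is an anti-concentration inequality for networks. It finds a most upstream gene in $O(\log n)$ expected experiments, however the effects cancel. The second is an algorithm for coin weighing on a partially ordered set. Random weighings of unordered coins go back to Erdős and Rényi (1963); see Grebinski and Kucherov (2000) and Choi and Kim (2010) for sparse and weighted versions. Searching for a down-closed set with yes/no questions was studied by Linial and Saks (1985). Our algorithm obtains the logarithmic saving of coin weighing in an arbitrary partial order.

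## 2 Effects models and adaptive experiments

Let $\mathcal G$ be a transitively closed directed acyclic graph on a set $V$ of $n\ge2$ genes. If $a\to x$, then $a$ is an *ancestor* of $x$, and $x$ is a *descendant* of $a$. The edge is *direct* if there is no $z$ with $a\to z\to x$. We write $e$ for the number of direct edges.

For $X\subseteq V$, let $V_X$ consist of $X$ and all its descendants. A set $D$ is *closed* if $V_D=D$. A *root* of a set is a member with no ancestor in that set, and a *leaf* is a member with no descendant in it. An *antichain* is a set spanning no edge. We abbreviate $Y\cup\{x\}$ and $Y\setminus\{x\}$ to $Y+x$ and $Y-x$.

An *effects model* is a pair $(\mathcal G,F)$, where $F$ is a real function on the closed sets such that
$$F(D)\ne F(D')\quad\text{whenever the closed sets } D,D' \text{ differ by exactly one gene.}\tag{1}$$
The least value of $|F(D)-F(D')|$ over these pairs is the *margin*. The experiment that targets $X$ has mean phenotype
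$$f(X)=F(V_X).$$
A LEM is the case $F(D)=\beta(D):=\sum_{x\in D}\beta_x$, with every $\beta_x\neq0$. Its margin is $\min_x|\beta_x|$. Throughout, $b>0$ denotes a lower bound on the margin.

A learner may use random choices and may choose each $X$ after seeing the earlier outcomes. Until Section 3 it observes $f(X)$ exactly. It *learns a class with $N$ experiments* if, for every model in the class, it performs at most $N$ experiments and outputs $\mathcal G$ with probability at least $2/3$. A learner that never errs and uses $N$ experiments on average meets this definition with $3N$.

Logarithms are binary and implied constants are absolute. Asymptotic lower bounds are for $n$ larger than an absolute constant.

### 2.1 Learning the network structure

As is common in poset sorting (e.g. Jiang *et al.*, 2023), we first order the genes and then find the edges. The ordering is where cancellation is an obstacle.

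Let $D$ be the closed set of genes not yet ordered. For $Y\subseteq D$ put
$$p(Y)=f(D\setminus Y)-f(D).\tag{2}$$
If $Y$ contains no root of $D$, then $p(Y)=0$. The converse is false. The following procedure needs only the implication that holds.

> Start with $Y=D$. Draw a uniformly random subset $Z\subseteq Y$, and replace $Y$ by $Z$ if $p(Z)\neq0$. Repeat until $Y$ has one element.

**Proposition 1.** *For every effects model and every nonempty closed set $D$, this procedure returns a root of $D$ after $O(\log n)$ experiments on average.*

Removing roots one at a time gives an order $v_1,\dots,v_n$ in which ancestors precede descendants. The sets $D_i=\{v_i,\dots,v_n\}$ are closed. For $X\subseteq\{v_1,\dots,v_{i-1}\}$, condition (1) gives
$$f(X\cup D_i)=f(X\cup D_{i+1})\iff X\text{ contains an ancestor of }v_i.\tag{3}$$
Otherwise the two values differ by at least $b$. This is a group test unaffected by cancellation, and binary search with it finds the direct edges.

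### 2.2 Parameter inference and weighing

In a LEM the order already gives all contributions, since $\beta_{v_i}=f(D_i)-f(D_{i+1})$.

Linearity also allows one experiment to test several edges. Suppose the graph on $P=D_{i+1}$ is known, and let $I$ be the unknown set of descendants of $x=v_i$. The set $I$ is closed, and its roots are the endpoints of the direct edges leaving $x$. For an antichain $S\subseteq P$, the sets $V_S$ and $V_S\setminus S$ are closed, and
$$\beta(I\cap S)=\beta(S)+f\big((V_S\setminus S)+x\big)-f(V_S+x).\tag{4}$$
We call the evaluation of $\beta(I\cap S)$ a *weighing*. It costs two experiments.

**Proposition 2.** *Let $P$ be a known partially ordered set of at most $n$ elements with known nonzero real weights. Let $\mu$ be a positive probability distribution on its closed sets, and let $\kappa\ge4$ be an integer. There is a randomized algorithm that identifies every closed set $I$, without error, with an expected number of antichain weighings of*
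$$O\!\left(\frac{\log(1/\mu(I))}{\log\kappa}+\kappa\log n\right).$$

### 2.3 Number of experiments required for identifiability

We first note that the identifiability of the graph from triples, proved for LEMs by Tiuryn and Szczurek (2019), does not depend on linearity.

**Proposition 3.** *In every effects model and for distinct genes $a,x$, we have $a\to x$ if and only if $f(\{a,x,z\})=f(\{a,z\})$ for all $z\in V$.*

**Example 1.** Consider a single cascade whose contributions, read from the bottom, are $1,-1,1,\dots$. An experiment reveals only the parity of the number of inactivated genes. Whole stretches of the cascade cancel, and each outcome carries at most one bit. Learning the order of the genes therefore takes $\Omega(\log n!)$ experiments. The next theorem shows that, up to a constant factor, no class with $O(n)$ direct edges is harder.

**Theorem 1.** *Let $1\le d\le n$ be a given integer. With exact measurements, the least number of experiments with which LEMs having at most $nd$ direct edges can be learned is*
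$$\Theta\!\left(\frac{nd\,\log(2n/d)}{\log(2d)}\right).$$
*The upper bound is attained, in expectation, by a learner that never errs and also returns $\beta$. The lower bound holds even if all contributions are $\pm1$ and each gene has at most $d$ outgoing direct edges.*

For unrestricted LEMs, that is $d=n$, the answer is $\Theta(n^2/\log n)$. Theorem 1 counts experiments only, and its learner may need exponential computation. The next learner is efficient.

**Theorem 2.** *Let $1\le d\le n$ be an integer. With exact measurements, the least number of experiments with which effects models having at most $nd$ direct edges can be learned is*
$$\Theta\big(nd\log(2n/d)\big).$$
*The upper bound is attained, in expectation, by a learner that never errs, does not know $d$, and runs in expected polynomial time.*

In particular, the efficient learner is optimal for LEMs up to a constant factor when $d$ is bounded.

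## 3 Sensitivity to noise and to the size of experiments

Now let each experiment return $f(X)+\epsilon$, with independent errors $\epsilon\sim N(0,\sigma^2)$, as in the statistical formulation of LEMs. Repeating every test until it is reliable would cost an extra logarithmic factor. Backtracking avoids this.

**Theorem 3.** *Suppose that $\sigma$ and a lower bound $b$ on the margin are known. There is a learner that, for every effects model, with probability at least $9/10$ outputs $\mathcal G$ after*
$$O\big((1+\sigma^2/b^2)(n+e)\log n\big)$$
*experiments and time polynomial in $n$ and $\sigma/b$.*

*Conversely, learning LEMs with $e\le n$ and contributions $\pm b$ requires $\Omega((1+\sigma^2/b^2)\,n\log n)$ experiments. Learning effects models with $e\le nd$ and margin $b$, where $1\le d\le n$, requires $\Omega((1+\sigma^2/b^2)\,nd\log(2n/d))$.*

These learners perturb many genes at once. The last result shows that this is necessary for a near-linear cost, and gives the cost for LEMs when only small experiments are available.

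**Theorem 4.** *With exact measurements, a deterministic polynomial-time learner identifies every LEM from all single and double perturbations and at most $\binom n2$ adaptively chosen triple perturbations. This is at most $n^2$ experiments in total.*

*If each experiment targets at most $k\ge2$ genes, then learning LEMs with at most one edge requires at least $\binom n2\big/\big(3\binom k2\big)$ experiments.*

## 4 Discussion and conclusions

With sequential experiments of unrestricted size, the cost of learning a network is governed by its direct edges. A sparse network costs as much as sorting $n$ items, even if the phenotype is nonlinear and the effects cancel. With exact measurements, linearity saves a factor of order $\log(2d)$ and no more. Bounding the size of experiments is far more expensive: for every fixed $k\ge3$, the cost for LEMs is $\Theta(n^2)$.

The results are theoretical and have several limitations. We assume an acyclic network, complete knock-downs of known target sets, and condition (1). Silent genes and wrongly predicted off-targets are not covered. The learners of Theorems 1–3 use many sequential rounds and may target almost all genes in one experiment.

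We have not determined the trade-off between the number of experiments, their size and the number of rounds. It also remains open whether Theorem 1 can be attained in polynomial time for unbounded $d$.

## Supplementary Material

### S1 Proof of Proposition 1

Fix a nonempty closed set $D$. In this section, ancestors and roots are taken within $D$. For $Y\subseteq D$, let $U(Y)$ be the set of genes of $Y$ all of whose ancestors lie in $Y$. Then
$$p(Y)=F(D\setminus U(Y))-F(D).$$
Call $Y$ *live* if it contains a root of $D$, or equivalently if $U(Y)\ne\emptyset$. Call $Y$ *loud* if $|p(Y)|\ge b/2$.

If $x$ is a leaf of $U(Y)$, then $U(Y-x)=U(Y)-x$. Hence
$$|p(Y)-p(Y-x)|\ge b.\tag{5}$$
In particular, $|p(\{x\})|\ge b$ for every root $x$ of $D$.

The *depth* of a gene is the number of vertices on a longest path in $D$ ending at it. Let $h(Y)$ be the largest depth in $U(Y)$, and set $h(Y)=0$ if $Y$ is not live. The set $U(Y)$ contains genes of every depth from $1$ to $h(Y)$.

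**Lemma 1.** *Let $Y$ be live with $h(Y)\le h$, where $h$ is an integer. A uniformly random $Z\subseteq Y$ is loud with probability at least $1/(64\ln(4h)+4)$.*

*Proof.* Put $K=8\ln(4h)>4$. For $1\le\ell\le h$, let $r_\ell(Z)$ count the genes of $Y$ of depth $\ell$ all of whose ancestors lie in $Z$. Let $s_\ell(Z)$ count those among them that lie in $Z$.

The number $r_\ell$ depends only on the genes of smaller depth. Given their membership in $Z$, the number $s_\ell$ is binomial with parameters $r_\ell$ and $1/2$. Call $Z$ *regular* if for every $\ell$ we have $r_\ell\le K$ or $s_\ell>r_\ell/4$. By Hoeffding's inequality, $Z$ is irregular with probability at most $h\exp(-K/8)=1/4$.

The set $Z$ is live with probability at least $1/2$. Let $\varepsilon$ be the probability that it is loud. Then a fraction at least $1/4-\varepsilon$ of the subsets of $Y$ are live, regular and not loud. Call these subsets *senders*.

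A sender $Z$ with $h(Z)=\ell$ splits one unit of charge equally among the $s_\ell(Z)$ sets $Z-x$, where $x\in U(Z)$ has depth $\ell$. Every such $x$ is a leaf of $U(Z)$. By (5), every recipient is loud.

Fix a recipient $Z'$. The value $\ell$ of any of its senders is $h(Z')$ or $h(Z')+1$. For a given $\ell$, each sender has the form $Z=Z'+x$, where $x$ is one of the genes counted by $r_\ell(Z')$. Moreover $r_\ell(Z)=r_\ell(Z')$ and $s_\ell(Z)=s_\ell(Z')+1$. If there is such a sender $Z$, the total charge received for this $\ell$ is therefore at most $r_\ell(Z)/s_\ell(Z)$. By regularity this is at most $K$.

Each loud set thus receives at most $2K$. So $1/4-\varepsilon\le2K\varepsilon$, which gives the claim. ∎

Using Lemma 1 with $h=n$ at every step would give only $O(\log^2n)$. We remove the extra factor by showing that deep genes disappear quickly.

Put $h_j=32^{2^j}$ for $j\geq0$. A live set $Y$ with $|Y|\ge2$ is in *phase* $0$ if $h(Y)\le h_0$. It is in phase $j\ge1$ if $h_{j-1}<h(Y)\le h_j$. Define
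$$N_0(Y)=|Y|,\qquad \rho_0=3/4,$$
and, for $j\ge1$,
$$N_j(Y)=\#\{x\in U(Y):x\text{ has depth}>h_{j-1}\},\qquad\rho_j=2^{-h_{j-1}/2}.$$
Each $N_j$ is monotone under inclusion and lies between $1$ and $n$ on sets in phase $j$. For $Y$ in phase $j$, call $Z\subseteq Y$ an *advance from $Y$* if $Z$ is loud and $N_j(Z)\le\rho_jN_j(Y)$.

**Lemma 2.**

*(i) There is an absolute constant $c_0>0$ such that, for $Y$ in phase $j$, a uniformly random $Z\subseteq Y$ is an advance with probability at least $c_02^{-j}$.*

*(ii) Suppose that $Y_1\supseteq Z_1\supseteq Y_2\supseteq Z_2\supseteq\cdots$, that $Y_i$ is in phase $j_i$, and that $Z_i$ is an advance from $Y_i$. Then $\sum_i2^{j_i}=O(\log n)$.*

*Proof.* (i) Let $\varepsilon_j=1/(64\ln(4h_j)+4)=\Theta(2^{-j})$.

Suppose $j\ge1$. A gene counted by $N_j(Y)$ belongs to $U(Z)$ with probability at most $2^{-h_{j-1}}=\rho_j^2$. By Markov's inequality, $N_j(Z)>\rho_jN_j(Y)$ with probability at most $\rho_j$. Since $h_j\ge1024$, we have $\rho_j=2^{-\sqrt{h_j}/2}\le\varepsilon_j/2$. Lemma 1 now gives an advance with probability at least $\varepsilon_j/2$.

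Suppose $j=0$. The probability that $|Z|>3|Y|/4$ is at most $\exp(-|Y|/8)$. This is at most $\varepsilon_0/2$ when $|Y|$ exceeds an absolute constant $m_0$, and then Lemma 1 applies as before. If $2\le|Y|\le m_0$, then with probability at least $2^{-m_0}$ the set $Z$ consists of a single root. Such a set is an advance.

(ii) By monotonicity of $N_j$, at most $1+\log n/\log(1/\rho_j)$ of the sets $Y_i$ are in phase $j$. A phase $j\ge1$ occurs only if $h_{j-1}<n$, which forces $2^j=O(\log n)$. The sum is therefore at most
$$O(\log n)+\log n\sum_{j\ge0}\frac{2^j}{\log(1/\rho_j)}=O(\log n).\qquad∎$$

*Proof of Proposition 1.* The current set $Y$ is always live, so the final singleton is a root. Every advance is accepted by the procedure.

Give a draw the score $2^j$ if it is an advance from a set in phase $j$, and score $0$ otherwise. By Lemma 2(i), every draw has conditional expected score at least $c_0$. By Lemma 2(ii), the total score is always $O(\log n)$. The expected number of draws is therefore $O(\log n)$. ∎

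### S2 Proof of Proposition 2

For a closed set $J\subseteq P$, let $A(J)$ consist of the roots of $J$ and the leaves of $P\setminus J$. It is a disjoint union of two antichains, so any subset of it can be weighed with two weighings.

Fix a map $\phi_J:P\to A(J)$ as follows.

- If $t\in J$, then $\phi_J(t)$ is a root of $J$ that equals $t$ or is an ancestor of $t$.
- If $t\notin J$, then $\phi_J(t)$ is a leaf of $P\setminus J$ that equals $t$ or is a descendant of $t$.

Two sets *agree at* an element if both contain it or neither does. Since $I$ is closed,
$$I\text{ and }J\text{ agree at }\phi_J(t)\ \Longrightarrow\ I\text{ and }J\text{ agree at }t.\tag{6}$$

**Lemma 3.** *For every nonempty $W\subseteq P$ there is a distribution on closed sets $J$ with the following property. For every closed $I$, with probability at least $1/3$, the sets $I$ and $J$ agree at $\phi_J(t)$ for at least $|W|/4$ elements $t\in W$.*

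*Proof.* Let $g(I,J)$ be the fraction of $t\in W$ for which they agree at $\phi_J(t)$. Given any distribution on closed sets $I$, take the majority vote
$$J=\{y:\Pr(y\in I)>1/2\},$$
as in the halving algorithm (Littlestone, 1988). This set is closed. It agrees with $I$ at each fixed element with probability at least $1/2$, so $\mathbb E_I\,g(I,J)\ge1/2$.

By the minimax theorem for finite games, some distribution on $J$ has $\mathbb E_J\,g(I,J)\ge1/2$ for every $I$. Since $g\le1$, it follows that $\Pr(g\ge1/4)\ge1/3$. ∎

**An exact agreement test.** Given a known set $\hat I$ and a set $B\subseteq A(J)$, we can decide with $O(1)$ weighings whether $I\cap B=\hat I\cap B$. For each $y\in B$, the number
$$\beta_y\big(\mathbf 1_I(y)-\mathbf 1_{\hat I}(y)\big)$$
is either zero or has a sign that is known in advance from $\beta_y$ and $\hat I$. Split $B$ according to this sign and weigh both parts. Within a part, the sum vanishes only if every term does.

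**The algorithm.** It maintains the set $W$ of elements whose membership in $I$ has not been recorded, and a family $\mathcal H$ of closed sets. Initially $W=P$ and $\mathcal H$ contains all closed sets. While $W\ne\emptyset$, it performs the following round.

1. Draw $J$ as in Lemma 3 and put $A=A(J)$. Give each $y\in A$ the *load* $|\{t\in W:\phi_J(t)=y\}|$.
2. Weigh $\kappa$ independent uniformly random subsets of $A$. Delete from $\mathcal H$ all sets inconsistent with the outcomes.
3. Draw $\hat I$ from $\mu$ conditioned on $\mathcal H$.
4. Partition $A$ into at most $16\kappa+1$ blocks, each of which is a singleton or has total load at most $|W|/(8\kappa)$. Apply the agreement test to each block.
5. Membership in $I$ is now known on every block that passed and on every singleton block. Whenever this shows that $I$ and $J$ agree at $\phi_J(t)$ for some $t\in W$, record the membership of $t$ using (6) and delete $t$ from $W$.

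For step 4, make each element of load greater than $|W|/(16\kappa)$ a singleton. Group the others greedily, closing a block as soon as its load exceeds $|W|/(16\kappa)$.

A round uses $O(\kappa)$ weighings. Every recorded answer is correct, and $I$ always belongs to $\mathcal H$.

**Progress in one round.** Condition on the past and on a set $J$ for which the event of Lemma 3 holds. Call a closed set *near* if it disagrees with $I$ at no more than $\kappa$ elements of $A$, and *far* otherwise.

We use the following theorem of Erdős (1945). The sum of a uniformly random subfamily of $r$ nonzero reals takes any given value with probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le r^{-1/2}$. Thus a far set survives one random weighing with probability at most $\kappa^{-1/2}$, and survives step 2 with probability at most $\kappa^{-\kappa/2}$.

Let $w$ be the value of $\mu(\mathcal H)$ before step 2. By Markov's inequality, with probability at least $1/2$ the surviving far sets have mass at most $2\kappa^{-\kappa/2}w$. On this event there are two cases.

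- The new mass of $\mathcal H$ is at most $4\kappa^{-\kappa/2}w$. Since $\kappa\ge4$, this is at most $\kappa^{-\kappa/4}w$.
- Otherwise, near sets hold at least half of the new mass, so $\hat I$ is near with probability at least $1/2$. If it is, at most $\kappa$ blocks fail the test. The failing blocks that are not singletons have total load at most $|W|/8$. Step 5 then deletes at least $|W|/4-|W|/8=|W|/8$ elements.

Hence, with conditional probability at least $\frac13\cdot\frac12\cdot\frac12$, a round multiplies $\mu(\mathcal H)$ by at most $\kappa^{-\kappa/4}$ or multiplies $|W|$ by at most $7/8$.

Since $\mu(\mathcal H)\ge\mu(I)$, the first event happens at most $4\log(1/\mu(I))/(\kappa\log\kappa)$ times. The second happens $O(\log n)$ times. The expected number of rounds is at most $12$ times the sum of these bounds. Multiplying by $O(\kappa)$ proves the proposition. ∎

### S3 Proof of Proposition 3

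If $a\to x$, then $V_{\{a,x,z\}}=V_{\{a,z\}}$ for all $z$, so the equalities hold.

Suppose instead that $a\not\to x$ and that all the equalities hold. Let $z$ be a leaf of the nonempty set $V_{\{x\}}\setminus V_{\{a\}}$. Then $V_{\{a,z\}}=V_{\{a\}}+z$ and $V_{\{a,x,z\}}=V_{\{a,x\}}$. Using the equality for $z$, and then the equality with $a$ in place of $z$, we get
$$f(\{a,z\})=f(\{a,x,z\})=f(\{a,x\})=f(\{a\}).$$
This contradicts (1). ∎

### S4 Proofs of Theorems 1 and 2

By Proposition 1, the order $v_1,\dots,v_n$ costs $O(n\log n)$ experiments on average. For $1\le d\le n$ we have
$$\log n\le\log(2n/d)\,\log(2d),\qquad\log^2(2d)=O(\sqrt d).$$
Consequently
$$\sqrt d\,\log n=O\!\left(\frac{d\log(2n/d)}{\log(2d)}\right).\tag{7}$$
In particular, the cost of ordering is within the bounds of both theorems.

**Upper bound in Theorem 1.** Obtain $\beta$ as in Section 2.2. For $i=n-1,\dots,1$, find the set $I_i$ of descendants of $v_i$ by Proposition 2, with $P=D_{i+1}$ and $\kappa=\lceil4\sqrt d\rceil$. The weighings are implemented by (4).

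Take $\mu(I)$ proportional to $(d/n)^{r(I)}$, where $r(I)$ is the number of roots of $I$. A closed set is determined by its roots, so the normalizing sum is at most $(1+d/n)^n\le2^{2d}$. Hence
$$\log(1/\mu(I))\le r(I)\log(n/d)+2d.$$
Since $\sum_ir(I_i)=e\le nd$, the expected number of experiments is
$$O\!\left(\frac{nd\log(2n/d)}{\log(2d)}+n\sqrt d\,\log n\right).$$
By (7), the second term is absorbed by the first.

**Upper bound in Theorem 2.** Process $i=2,\dots,n$, so that the graph on $v_1,\dots,v_{i-1}$ is already known. Begin with the list $v_{i-1},\dots,v_1$. While test (3) shows that the list contains an ancestor of $v_i$, do the following.

1. Find the first such ancestor $a$ by testing prefixes of the list.
2. Report the edge $a\to v_i$.
3. Delete from the list the prefix ending at $a$ and all ancestors of $a$.

An ancestor of $v_i$ is deleted only if it is reported or is an ancestor of a reported gene. Hence every direct edge into $v_i$ is reported.

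Conversely, suppose that $a$ is reported and $a\to z\to v_i$. Then $z$ precedes $a$ in the original list, so $z$ was deleted earlier. Thus $z$ is a previously reported gene or an ancestor of one. In either case $a$ would already have been deleted. So only direct edges are reported.

If $a$ has position $u$ in the current list, doubling followed by bisection finds it with $O(\log(2u))$ tests (Bentley and Yao, 1976). There are $e$ such searches, and their positions $u$ sum to at most $n^2$. Since
$$\log(2u)\le\log(2n/d)+2ud/n,$$
the total number of tests is $O(n+e\log(2n/d)+nd)=O(nd\log(2n/d))$. The procedure does not use $d$, and its computation is polynomial.

**Lower bounds.** Put $r=\min(d,\lfloor n/2\rfloor)$ and $L=\lfloor n/(2r)\rfloor\ge1$. Fix $r$ disjoint directed paths of $L$ genes each. Call the remaining $n-rL\ge n/2$ genes *sources*. For every source and every path, add either no edge or one edge from the source to a gene of that path. Then take the transitive closure.

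This gives $\Gamma=(L+1)^{r(n-rL)}$ distinct graphs. In each of them, every gene has at most $d$ outgoing direct edges. We have $r\ge d/3$. Also $L+1\ge\max(2,n/(2d))$, so $(L+1)^3\ge2n/d$. Therefore
$$\log\Gamma\ge\tfrac1{18}\,nd\log(2n/d).\tag{8}$$

For Theorem 1, give each source the contribution $1$. Give each path the contributions $1,-1,1,\dots$, read from the bottom. The inactivated part of a path then contributes $0$ or $1$. Hence $f(X)$ is the number of sources in $X$ plus an integer between $0$ and $r$, and each experiment has at most $d+1$ possible outcomes.

With its random choices fixed, a learner using $N$ experiments is correct on at most $(d+1)^N$ of these graphs. Averaging over the random choices gives $(d+1)^N\ge2\Gamma/3$. Together with (8), this proves the lower bound.

For Theorem 2, use the same graphs with $F(D)=|D|\bmod2$. This function satisfies (1) and has two values, so $2^N\ge2\Gamma/3$. ∎

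### S5 Proof of Theorem 3

Put $R=1+\sigma^2/b^2$. By averaging $O(R)$ fresh experiments, any difference of two values of $f$ can be estimated with error less than $b/8$, with probability at least $7/8$.

**Finding a root.** Let $D$ be closed with $|D|\ge2$, and use the notation of S1. We combine Lemma 2 with backtracking in the manner of Feige *et al.* (1994).

Keep a stack of sets whose bottom entry is $D$. In one step, with $Y$ on top, draw a uniformly random $Z\subseteq Y$ and obtain fresh estimates $\hat p(Z)$ and $\hat p(Y)$. Then act as follows.

- If $|\hat p(Z)|\ge3b/8$, push $Z$.
- Otherwise, if $|\hat p(Y)|\ge b/8$, push another copy of $Y$.
- Otherwise pop the top entry, unless it is the bottom one.

Stop when the top $m=\lceil C\log n\rceil$ entries are the same singleton, and return its element. Here $C$ is a sufficiently large absolute constant. Every entry is a subset of the entries below it.

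Call a step *accurate* if both estimates have error less than $b/8$. Given the past and $Z$, this has probability at least $3/4$. Call a set *firm* if $|p|\ge b/4$ on it. An accurate step has three properties.

- If $Z$ is loud, the step pushes $Z$.
- If $Y$ is firm, the step pushes a firm set.
- If $Y$ is not live, the step pops.

*A newly pushed firm entry is never popped, with conditional probability at least $2/3$.* To see this, let $\xi$ count the firm entries at or above its position, until it is popped. When the top is firm, $\xi$ increases by one with probability at least $3/4$ and otherwise decreases by at most one. When the top is not firm, $\xi$ does not decrease. Thus $3^{-\xi}$ is a supermartingale starting at $1/3$. The entry is popped only if $\xi$ reaches $0$, which has probability at most $1/3$.

We now count three kinds of steps.

*(a) The top is live and is not a singleton.* Suppose it is in phase $j$. With conditional probability at least $c_02^{-j}\cdot\frac34\cdot\frac23$, the step pushes an advance that is never popped. Such advances form a chain as in Lemma 2(ii). Give them the score $2^j$, as in the proof of Proposition 1. It follows that the expected number of steps of this kind is $O(\log n)$.

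*(b) The top is a live singleton.* It is firm by (5). With conditional probability at least $1/2$, the step pushes a copy of it that is never popped. The entries are nested, so the procedure stops after at most $m$ such pushes. The expected number of steps of this kind is at most $2m$.

*(c) The top is not live.* The entries that are not live form the top segment of the stack. While this segment is nonempty, its length decreases by one with probability at least $3/4$ and otherwise increases by one. Each excursion of this length from zero starts at a step of kind (a) or (b). It lasts at most two further steps on average. It reaches length $m$ with probability at most $3^{1-m}$.

The expected total number of steps is therefore $O(m+\log n)$. A wrong output requires an excursion to reach length $m$. Its probability is $O((m+\log n)3^{-m})$, which is at most $1/(100n)$ for large $C$.

Repeating this search, we obtain a valid order with probability at least $99/100$. The expected number of experiments, up to completion or the first wrong root, is $O(Rn\log n)$.

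**Finding the edges.** Test (3) distinguishes a difference of zero from a difference of size at least $b$. With $O(R)$ experiments it is correct with probability at least $2/3$. Its true outcomes on the prefixes of a list form a sequence $0,\dots,0,1,\dots,1$.

We use the noisy binary search of Feige *et al.* (1994). Suppose such a sequence has length at most $n$ and each reading is independently correct with probability at least $2/3$. Then the first $1$, or its absence, can be determined with error probability at most $\delta$ using $O(\log(n/\delta))$ readings.

The edge-finding procedure in S4 makes at most $n+e\le n^2$ searches. With $\delta=1/(100n^2)$, all of them succeed with probability at least $99/100$. They use $O(R(n+e)\log n)$ experiments. Applying Markov's inequality to the cost of ordering completes the upper bound.

**Lower bounds.** Choose a graph uniformly from the family in S4, and multiply the phenotypes used there by $b$. Consider either the parity model with any $d$, or the LEM with $d=1$. In both cases the mean outcome of a given experiment is one of two known numbers at distance $b$.

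Condition on the learner's random choices and on the earlier outcomes. The next mean has entropy at most one bit and variance at most $b^2/4$. By the capacity bound for the Gaussian channel, the next observation carries at most
$$\min\Big\{1,\ \tfrac12\log\big(1+b^2/(4\sigma^2)\big)\Big\}=O(1/R)$$
bits about the graph. By Fano's inequality, success with probability $2/3$ requires at least $\frac23\log\Gamma-1$ bits in total. Both lower bounds now follow from (8). ∎

### S6 Proof of Theorem 4

**Upper bound.** Write $V_a$ for $V_{\{a\}}$. By inclusion–exclusion, the single and double perturbations determine all the numbers
$$M_{ac}=\beta(V_a\cap V_c).$$
At most one further experiment then determines any prescribed number
$$T_{acz}=\beta(V_a\cap V_c\cap V_z).$$
Let $\Lambda_{ax}=\mathbf 1[x\in V_a]$. This matrix is unitriangular in a topological order. Hence $M=\Lambda\,\mathrm{diag}(\beta)\,\Lambda^{\mathsf T}$ is nonsingular.

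We find the leaves with at most $n-1$ triples. Start with all genes as candidates. While there are distinct candidates $a,c$ with $M_{ac}\ne0$, choose $z$ with $M_{az}\ne M_{cz}$. Such a $z$ exists because $M$ is nonsingular. Obtain $T_{acz}$.

If $a$ is a leaf, then $M_{ac}\ne0$ implies $V_a\subseteq V_c$, so $T_{acz}=M_{az}$. Likewise, if $c$ is a leaf, then $T_{acz}=M_{cz}$. At least one of these two equalities fails. Discard a gene whose equality fails.

No leaf is ever discarded. At the end no other gene remains, since any non-leaf $a$ has a descendant leaf $c$, and then $M_{ac}=\beta_c\ne0$.

For a leaf $c$, we read off $\beta_c=M_{cc}$. Its ancestors are the genes $a\ne c$ with $M_{ac}\ne0$. We can therefore subtract its contribution from $M$ and from any later value of $T$. What remains are the corresponding quantities for the LEM induced on $V-c$. Repeating the procedure uses at most $(n-1)+\dots+1=\binom n2$ triples.

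**Lower bound.** Let $V=\{1,\dots,n\}$. Take as the null model the graph without edges, with $\beta_x=x$. For $a>c$, form an alternative model by adding the edge $a\to c$ and changing $\beta_a$ to $a-c$. The two models give different outcomes only in experiments that target both $a$ and $c$.

Both models must be learned with probability at least $2/3$. Under the null model, the learner must therefore target $a$ and $c$ together with probability at least $1/3$. Each experiment contains at most $\binom k2$ pairs. Summing over all pairs gives $N\binom k2\ge\frac13\binom n2$. ∎
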